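\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Approximation of Smooth Edges with Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsely connected neural networks inherit the approximation rates of affine systems. The standard application concerns cartoon-like functions of smoothness $\beta\le2$, for which shearlets are optimal. We ask how far beyond $\beta=2$ affine systems can go. For systems with piecewise smooth generators, we prove that the threshold is exactly $\beta=4$. One explicit system, generated by a parabolic segment and by monomials on a triangle, is optimal for all $1\le\beta\le4$ and reaches twice the rate of curvelets and shearlets. No such system is optimal for any $\beta>4$, and none has a rate above $5/2$, however smooth the edge. The threshold does not come from counting parameters: affine copies of a curve can follow an edge more closely than parabolas do, but the unused parts of these copies cannot be cancelled at the optimal cost. Our lower bounds need no frame or Riesz condition. They show that, beyond $\beta=4$, neural networks are strictly better than each of these systems.
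\end{abstract}

\noindent{\bf Keywords.} Affine systems, cartoon-like functions, optimal sparse approximation, neural networks, affine curvature

\noindent{\bf AMS subject classification.} 41A25, 41A46, 42C40, 53A15, 68T07

\section{Introduction}

Archimedes computed the area of a parabolic segment by removing a triangle and observing that two smaller segments remain. All of these segments are affine images of one another. Wavelets, curvelets, and shearlets rest on a similar economy: a few fixed shapes, moved by affine maps, represent a large class of functions.

B\"olcskei, Grohs, Kutyniok, and Petersen \cite{BGKP} studied such \emph{affine systems} in general. They proved that a function class optimally represented by one of them is optimally represented by neural networks, provided that networks of bounded size can approximate the generator. Their principal example is the class of cartoon-like functions of smoothness $\beta\in[1,2]$. The restriction $\beta\le 2$ comes from shearlets, and nothing in the definition of an affine system suggests it. This raises the following question: \emph{For which $\beta$ is there an affine system that optimally represents the $\beta$-cartoon-like functions?} The answer measures how much of the power of networks on this class is explained by affine systems.

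\subsection{Affine Systems}

Throughout, $\Omega=(0,1)^2$, and points of the plane are written $z=(x,y)$.

\begin{definition}\label{def:affine}
Let $g_1,\dots,g_S\in L^2(\R^2)$ be compactly supported, let $\lambda>0$, and let $(A_j)_{j\in\N}$ be matrices whose eigenvalues have modulus at least $1$. The associated \emph{affine system} consists of the nonzero restrictions to $\Omega$ of the \emph{atoms}
\[
|\det A_j|^{1/2}g_s(A_j\cdot-\lambda b),\qquad j\in\N,\quad 1\le s\le S,\quad b\in\Z^2,
\]
listed in order of increasing $j$.
\end{definition}

This is the definition of \cite[Section 5]{BGKP}, except that there the $g_s$ are finite linear combinations of translates of one function. Our lower bounds cover that case. Remark~\ref{rem:single} gives the corresponding positive result for characteristic functions.

\begin{definition}
A generator is \emph{piecewise smooth} if it is a finite sum $\sum_k\phi_k\chi_{E_k}$ with $\phi_k\in C^\infty(\R^2)$ and bounded subanalytic sets $E_k$. It is \emph{piecewise polynomial} if the $\phi_k$ are polynomials.
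\end{definition}

Bounded sets described by finitely many polynomial or real-analytic inequalities on $\R^2$ are subanalytic. The definition therefore includes smooth bump functions and $B$-splines, the two kinds of generators constructed in \cite{BGKP}. It also includes every generator that networks of bounded size with a piecewise polynomial activation function can approximate (Proposition~\ref{prop:networks}).

\subsection{Optimal Representation of Cartoon-Like Functions}

For $\beta\ge1$, we write $C^\beta$ for the functions whose derivatives of order less than $\beta$ are bounded, those of top order $\lceil\beta\rceil-1$ being H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$. Fix $\nu\ge4$.

\begin{definition}
The class $\cE^\beta$ consists of the functions $f_0+\chi_Bf_1$ with the following properties. The functions $f_0,f_1$ are supported in $\Omega$ and have $C^\beta$-norm at most $\nu$. The set $B\subset[0,1]^2$ is bounded by a Jordan curve made of at most $\nu$ arcs. Each arc is the graph, over one of the coordinate axes, of a function of $C^\beta$-norm at most $\nu$.
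\end{definition}

Following \cite{BGKP}, the effective best $M$-term rate $\gamma^{*,\mathrm{eff}}(\cE^\beta,\cD)$ of a system $\cD$ is the supremum of all $\gamma$ such that the functions in $\cE^\beta$ have $M$-term approximations with uniform $L^2(\Omega)$-error $O(M^{-\gamma})$. The coefficients must be uniformly bounded, and the atoms must be among the first $\pi(M)$ elements of $\cD$, for some polynomial $\pi$.

This rate cannot exceed the optimal exponent of the class, which is $\beta/2$ \cite{Don,CWBB,Schafer}. A code attaining that exponent stores $f_0,f_1$ to accuracy $\varepsilon$ and the boundary graphs to accuracy $\varepsilon^2$, using $O(\varepsilon^{-2/\beta})$ bits. The system \emph{optimally represents} $\cE^\beta$ if its rate equals $\beta/2$.

\begin{theorem}\label{thm:main}
Let $\beta\ge1$. There is an affine system with piecewise smooth generators that optimally represents $\cE^\beta$ if and only if $\beta\le4$.
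\end{theorem}

\subsection{Previous Work}

Curvelets \cite{CD} and shearlets \cite{KL} are optimal for $\beta=2$, and their $\alpha$-scaled versions are optimal for $1<\beta\le2$ \cite{GKKS,VP}. Sch\"afer \cite{Schafer} showed that thresholding in $\alpha$-curvelet frames does not improve on the rate $1$ for smoother curved edges. We know of no earlier affine system with a rate above $1$. Bandelets \cite{LM} and surflets \cite{CWBB} exploit arbitrary smoothness, and bendlets \cite{LPS} detect curvature, but these constructions use non-affine deformations. That parabolic arcs approximate convex curves to fourth order is known from geometric interpolation \cite{Schaback} and convex geometry \cite{Ludwig}. Our construction starts from this fact.

Petersen and Voigtlaender \cite{PV} proved that ReLU networks attain the optimal rate for piecewise smooth functions of every smoothness. The transference principle of \cite{BGKP} was developed further in \cite{EPGB}. Closest to our lower bounds is the work of Elbr\"achter and Petersen \cite{EP}. They construct classes on which networks are optimal while normalized dictionaries with a lower Riesz bound are not. We work with the classical cartoon model and allow arbitrary redundancy, so cancellation between atoms is our main difficulty. One step of the proof borrows Berman's idea of local nondeterminism \cite{Berman}.

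\subsection{Contributions}

\begin{itemize}
\item \emph{Optimality up to $\beta=4$.} A single affine system with lattice translations approximates $\cE^\beta$ with error $O(M^{-\beta/2}\log^\beta M)$, simultaneously for all $1\le\beta\le4$.
\item \emph{Saturation.} No affine system with piecewise smooth generators has a rate above $5/2$.
\item \emph{Sharpness of the threshold.} For every $\beta>4$, each such system misses the optimal rate by a power of $M$. This holds with arbitrary translations, unlimited search depth, and polynomially large coefficients. For piecewise polynomial generators, it holds with arbitrary coefficients.
\end{itemize}

We do not determine the best rate for $\beta>4$, which our results place in $[2,5/2]$. Our lower bounds do not cover general $L^2$-generators, and the system we construct is too redundant to be a frame.

\subsection{Outline of the Paper}

Section~\ref{sec:upper} constructs the optimal system. Section~\ref{sec:edges} describes the edges of atoms and proves saturation. Section~\ref{sec:random} constructs a random edge, which Section~\ref{sec:lower} uses to complete the proof of Theorem~\ref{thm:main}. Section~\ref{sec:networks} returns to neural networks. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of the scale parameters and of the atoms chosen, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

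\section{One Affine System is Optimal for All $\beta\le4$}\label{sec:upper}

Let
\[
\Pi=\{(x,y):x^2\le y\le x\},\qquad \Delta=\operatorname{conv}\{(0,0),(4,0),(0,4)\}.
\]
The generators of our system $\cD_\Pi$ are $\chi_\Pi$ and the functions $x^jy^k\chi_\Delta$ with $j+k\le3$. We take $\lambda=1$. The matrices of level $i$ are those with entries in $2^{-i}\Z\cap[-2^i,2^i]$ and $\|A^{-1}\|\le1$. We list the matrices by the level at which they first appear. The atoms up to level $i$ then occupy $2^{O(i)}$ positions.

\begin{theorem}\label{thm:upper}
Let $1\le\beta\le4$. Every $F\in\cE^\beta$ has an $M$-term approximation in $\cD_\Pi$, with bounded coefficients and polynomial search depth, whose error is $O(M^{-\beta/2}\log^\beta M)$ uniformly in $F$.
\end{theorem}

Two difficulties arise. Fourth-order approximation by parabolas degenerates at inflection points, and only lattice translations are available. The next lemma deals with both. Given a small $h>0$, we call $\{z:Az-b\in\Pi\}$ a \emph{lattice segment} if $b\in\Z^2$, $\|A^{-1}\|\le1/2$, and $\|A\|\le h^{-C}$, for a suitable fixed $C$.

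\begin{lemma}\label{lem:parabolas}
Let $1\le\beta\le4$ and $\delta=h^\beta$. Let $u$ have $C^\beta$-norm at most $\nu$ on a subinterval of $[0,1]$ of length at least $\delta$. Then there is a possibly discontinuous function $\tilde u$ with $|u-\tilde u|\lesssim\delta$ whose graph has $O(h^{-1}\log^2(1/h))$ pieces. Each piece lies over an interval of length at most $h$, satisfies $|\tilde u'|+|\tilde u''|\lesssim1$, and is either straight or the arc of a lattice segment.
\end{lemma}

\begin{proof}
Put $a_2=u''/2$ if $\beta>2$ and $a_3=u'''/6$ if $\beta>3$. Set these functions to zero otherwise.

\emph{Step 1: A graded partition.} Call an interval of length $\ell$ \emph{resolved} if, at its right endpoint,
\begin{equation}\label{eq:resolved}
|a_3|\ell^3\le\delta\qquad\text{or}\qquad4a_3^2\ell^4\le\delta|a_2|.
\end{equation}
Start with the coarsest partition into equal intervals of length at most $h$, and bisect unresolved intervals until none remains. All resulting lengths are $\gtrsim\delta$.

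Bisections occur only if $\beta>3$. We count the unresolved intervals of length $\ell$ with $\alpha\le|a_3|<2\alpha$. Necessarily $\alpha\gtrsim\delta/\ell^3\ge h^{\beta-3}$. Divide the domain into stretches of length $c\alpha^{1/(\beta-3)}$, with $c$ small. On a stretch containing the endpoint of such an interval, $|a_2'|\gtrsim\alpha$. Hence the condition $|a_2|\lesssim\alpha^2\ell^4/\delta$ holds at $O(\alpha\ell^3/\delta)$ endpoints in that stretch. As $\beta\le4$, the total count is
\[
\lesssim\alpha^{1-1/(\beta-3)}\ell^3/\delta\lesssim\ell^3/h^4.
\]
Summing over dyadic $\alpha$ and over $\ell$ shows that the final partition has $O(h^{-1}\log(1/h))$ intervals.

\emph{Step 2: One parabola per interval.} Fix an interval of this partition, of length $\ell$ and with right endpoint $x_1\ge\ell$. Evaluate $a_2,a_3$ at $x_1$. Put $\mu=0$ if the first condition in \eqref{eq:resolved} holds, and $\mu=-a_3/(2a_2)$ otherwise. Then $|\mu|\ell\le1/8$ and $|\mu a_2|\lesssim1$. Consider
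\[
P(t)=(x_1,u(x_1))+tV+t^2W,\qquad V=(1,u'(x_1)),\quad W=\mu V+(0,a_2).
\]
At horizontal displacement $\xi=t+\mu t^2$, its height above the tangent line is
\[
a_2t^2=a_2\xi^2-2\mu a_2\xi^3+O(|a_2|\mu^2\xi^4).
\]
By \eqref{eq:resolved}, this graph is within $O(\delta)$ of $u$ on the interval.

If $|a_2|\ell^2\le2\delta$, we use the tangent line instead. Otherwise put $\theta=\delta/(|a_2|\ell^2)<1/2$. Replacing $W$ by $(1+\theta)W$ changes the graph by $O(\delta)$.

Write the origin of the plane as $0=P(0)+XV+YW$, and put $Q=Y-X^2$. The replacement changes $Q$ to $Y/(1+\theta)-X^2$. One of the two choices therefore gives $|Q|\ge\theta|Y|/3$, and hence $|Q|\gtrsim\theta(X^2+|Y|)$. We keep that choice. Since $x_1\le|X|+|\mu Y|$, we obtain
\begin{equation}\label{eq:Q}
|Q|\gtrsim\theta\min\{x_1^2,x_1/|\mu|\}\gtrsim\delta x_1^2/\ell^2.
\end{equation}

\emph{Step 3: A dyadic grid on the parabola.} Let $w=2^{-i}|Q|^{1/2}$ and $t_j=X+jw$, with integers $i\ge0$ and $j$. The affine map
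\[
(Z_1,Z_2)\longmapsto P(t_j)+Z_1wP'(t_j)+Z_2w^2W
\]
sends $\Pi$ to the segment bounded by the arc $P([t_j,t_j+w])$. The origin equals $P(X)+QW$, so its preimage is
\[
(-j,\ j^2+Q/w^2)=(-j,\ j^2\pm4^i)\in\Z^2.
\]
Thus every interval of this dyadic grid gives a set $\{z:Az-b\in\Pi\}$ with $b\in\Z^2$.

By \eqref{eq:Q}, $|Q|^{1/2}\gtrsim h^2$. We can therefore tile the relevant parameter interval by $O(\ell|Q|^{-1/2}+\log(1/h))$ grid intervals of length $\gtrsim h^2$, up to at most two remainders of length $O(h^2)$. On the remainders we use chords, with error $O(h^4)=O(\delta)$. The other pieces have $\|A^{-1}\|\lesssim h$ and $|\det A^{-1}|\asymp w^3|a_2|\gtrsim h^8$, so they bound lattice segments.

Finally, \eqref{eq:Q} gives $\ell|Q|^{-1/2}\lesssim\ell/(hx_1)$, and the sum of $\ell/x_1$ over the partition is $O(\log(1/h))$. This proves the bound on the number of pieces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
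Let $F=f_0+\chi_Bf_1$, $\delta=h^\beta$, and $N=h^{-1}\log^2(1/h)$. For each boundary arc of $B$, consider the region between that graph and its coordinate axis. Subtracting the characteristic functions of these regions from $\chi_B$, with signs given by the orientation, leaves a function that jumps only across $O(1)$ line segments. Discard the regions of width less than $\delta$ and apply Lemma~\ref{lem:parabolas} to the others. Up to an $L^2$-error $O(\delta^{1/2})$, we obtain
\[
\chi_B\approx\Theta+\sum_{k}\pm\chi_{\Pi_k}.
\]
Here $\Theta$ is bounded and locally constant off $O(N)$ line segments of total length $O(1)$. The $\Pi_k$ are $O(N)$ lattice segments with bounded overlap, diameter $O(h)$, and total area $O(h^2)$.

On each $\Pi_k$, replace $f_1$ by a constant. The total squared error is $O(h^4)=O(\delta)$.

Next divide $\Omega$ into squares of side $\asymp h^{1/2}$, and replace $f_0,f_1$ in $f_0+\Theta f_1$ by Taylor polynomials of degree at most $3$ on each square. The error is $O(\delta^{1/2})$. The restrictions of $1$ and $\Theta$ to these squares have $O(N)$ edges in total. A compactly supported piecewise constant function with polygonal jumps is the sum, over its oriented edges $[z,z']$, of the jump times the signed characteristic function of $\operatorname{conv}\{0,z,z'\}$.

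Discard the triangles of area less than $h^{10}$. Every other triangle equals $A^{-1}\Delta$ with $\|A^{-1}\|\le1/2$ and $\|A\|\lesssim h^{-10}$. The Taylor polynomial restricted to it is a combination of ten atoms with $b=0$ and bounded coefficients.

We have used $O(N)$ atoms. Replace their matrices by distinct nearby matrices of level $O(\log(1/h))$, keeping each $b$. The generators are bounded piecewise polynomials with rectifiable edges, so a sufficiently fine level makes the additional error $O(h^2)$. The total error is $O(h^{\beta/2})$. Choosing $h$ to be a large multiple of $M^{-1}\log^2M$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:single}
For the characteristic functions $\chi_B$ themselves, the single generator $\chi_\Pi$ suffices. Choose a parabola with $P(0)=0$, $P(1)=z$, and $P(2)=z'$. As in Archimedes' construction, $\operatorname{conv}\{0,z,z'\}$ is the segment over $[0,2]$ minus those over $[0,1]$ and $[1,2]$. All three have integer translation vectors and $\|A^{-1}\|\le8$. Dilating $\Pi$ and the lattice by $16$ restores the eigenvalue condition. The lower bounds below also apply to $\chi_B$. For this class, the threshold is therefore $4$ under the one-generator definition of \cite{BGKP} as well.
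\end{remark}

\section{A Fundamental Bound for Piecewise Smooth Generators}\label{sec:edges}

Fix finitely many piecewise smooth generators and a number $P>0$. Let $\Sigma_M$ be the set of all sums
\[
G=\sum_{i=1}^Mc_i|\det A_i|^{1/2}g_{s_i}(A_i\cdot-b_i),\qquad|\det A_i|\ge1,\quad b_i\in\R^2,\quad|c_i|\le M^P.
\]
If the generators are piecewise polynomial, the bound on the $c_i$ may be omitted. For large $M$, the set $\Sigma_M$ contains every effective $M$-term approximant from any affine system with these generators.

\begin{theorem}\label{thm:saturation}
For every $\beta\ge1$, there is $F\in\cE^\beta$ such that $\inf_{G\in\Sigma_M}\|F-G\|_{L^2(\Omega)}\gtrsim M^{-5/2}$ for all large $M$.
\end{theorem}

The proof is given at the end of the section. Its ingredients will be used again in Section~\ref{sec:lower}.

\subsection{Edge Curves}

We use the following standard facts about globally subanalytic sets, which form an o-minimal structure \cite{BM,vdD,DM}.
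\begin{itemize}
\item[(a)] In a definable family of subsets of $\R$, the number of connected components is bounded.
\item[(b)] A definable family of subsets of $\R^2$ cuts out at most $CN^C$ subsets of any $N$-point set.
\item[(c)] The boundaries of the sets $E_k$ are covered by finitely many points and disjoint bounded open analytic arcs, and each $\chi_{E_k}$ is constant along either side of each arc. Each arc has, at either end, a parametrization that is analytic up to the endpoint.
\end{itemize}

Pull one of these arcs back under $z\mapsto Az-b$ and split it into maximal smooth graphs $y=q(x)$ over open intervals, ignoring vertical segments. We call the functions $q$ the \emph{edge curves} of the atom. Each atom has $O(1)$ edge curves, and all edge curves together form a definable family. A condition involving $q(x)$ always includes the requirement that $q$ be defined at $x$.

Van der Corput's sublevel lemma \cite{CCW} states that if $|\varphi^{(j)}|\ge\mu$ on an interval, then $|\varphi|\le\tau$ holds there on a set of measure at most $C_j(\tau/\mu)^{1/j}$. Let $\varphi$ be the difference between an edge curve and either another edge curve, a polynomial of degree at most $5$, or a conic graph. Then (a) gives, for $1\le j\le5$,
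\begin{equation}\label{eq:vdc}
\{|\varphi|\le\tau,\ |\varphi^{(j)}|\ge\mu\}\ \text{ is a union of $O(1)$ intervals of length }\lesssim(\tau/\mu)^{1/j}.
\end{equation}
We also use Remez's inequality \cite{BE}: a nonzero polynomial $\varphi$ of degree at most $m$ on an interval $J$ satisfies
\begin{equation}\label{eq:remez}
|\{x\in J:|\varphi(x)|\le\tau\}|\le4|J|\big(\tau/\sup\nolimits_J|\varphi|\big)^{1/m}.
\end{equation}

Let $I_0=[1/4,3/4]$. For small $\kappa_0>0$, consider the elliptic arc
\[
u_0(x)=\tfrac12+\kappa_0^{-1}\Big(1-\sqrt{1-\kappa_0(x-\tfrac12)^2}\Big),\qquad0\le x\le1.
\]
It satisfies $u_0''\ge1$, and $\|u_0\|_{C^\beta}\le2$ if $\kappa_0$ is small enough. The next lemma says that an edge curve which follows $u_0$ better than a parabola can is long and nearly a quintic. It is the only place where we use $|\det A|\ge1$.

\begin{lemma}\label{lem:long}
For every sufficiently small $\kappa_0$, there are $c_1,e\in(0,1]$ and $C$ with the following property. Let $q$ be an edge curve of an atom with $|\det A|\ge1$. Suppose that $|(q-u_0)^{(j)}(x_0)|\le c_1$ for $1\le j\le4$ at some $x_0\in I_0$. Put $\Lambda=1+|q^{(5)}(x_0)|$. Then:
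\begin{itemize}
\item[(i)] $|(q-u_0)^{(5)}(x_0)|\ge c_1$.
\item[(ii)] The function $q$ is defined for $|x-x_0|\le1/(C\Lambda)$. On this interval, $q''\asymp1$, $|q^{(5)}|\lesssim\Lambda$, and $|q^{(6)}|\lesssim\Lambda^2$.
\item[(iii)] $|\det A|\lesssim\Lambda^3$. The graph of $q$ over a subinterval of length $H$ is mapped by $A$ to a set of diameter $\lesssim(\Lambda H)^e$.
\end{itemize}
\end{lemma}

\begin{proof}
Recall that the equiaffine arclength $s$ and curvature $\kappa$ of a curve $\gamma$ without inflection points are defined by $\det(\gamma_s,\gamma_{ss})=1$ and $\gamma_{sss}=-\kappa\gamma_s$. For a graph with $q''>0$,
\begin{equation}\label{eq:kappa}
ds=(q'')^{1/3}dx,\qquad\kappa=\frac{3q''q^{(4)}-5(q''')^2}{9(q'')^{8/3}}.
\end{equation}
The graph of $u_0$ has $\kappa\equiv\kappa_0$. An affine map with determinant of modulus $t^3$ multiplies arclength by $t$ and curvature by $t^{-2}$.

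Subdivide the arcs in (c), once and for all, so that each is straight or has no inflection point, and so that in the latter case its equiaffine curvature $k$ vanishes identically or nowhere. Consider an end of an arc with $k\ne0$ and an analytic parameter $\tau\ge0$. Then $\det(\gamma_\tau,\gamma_{\tau\tau})$ is $\tau^m$ times a nonvanishing analytic function. If $\sigma$ denotes equiaffine distance to the end, it follows that $\tau$ is analytic in $\sigma^e$, where $e=3/(m+3)$. Moreover, $k=\sigma^pU(\sigma^e)$ with $p\in\R$ and $U$ analytic, $U(0)\ne0$.

Consequently, for small $\kappa_0$, every point with $0<|k|\le2\kappa_0$ lies close to an end with $p>0$. There $k$ varies by a bounded factor on $[\sigma/2,2\sigma]$, and
\[
|k'|\asymp|k|/\sigma,\qquad|k''|\lesssim|k|/\sigma^2.
\]

If $c_1$ is small, the curvature of $q$ at $x_0$ lies in $[\kappa_0/2,2\kappa_0]$. Since $t=|\det A|^{1/3}\ge1$, the corresponding point of the generator is of the kind just described. Put $L=\sigma/t\lesssim1$. The pulled-back arc extends for equiaffine length $L/2$ in both directions, and on this part
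\[
\kappa\asymp1,\qquad|\kappa_s|\asymp1/L,\qquad|\kappa_{ss}|\lesssim1/L^2.
\]
These constants depend on $\kappa_0$ but not on $c_1$.

By \eqref{eq:kappa}, $\kappa_s$ equals $q^{(5)}/(3(q'')^2)$ plus a smooth function of $q'',q''',q^{(4)}$. It vanishes for $u_0$, whereas $|\kappa_s|\gtrsim1$ for $q$. Decreasing $c_1$ proves (i). The same formula gives $1/L\lesssim\Lambda$.

The equation $\gamma_{sss}=-\kappa\gamma_s$ shows that the arc remains a graph with $q''\asymp1$ and $|q'''|\lesssim1$ for $|s|\le c/\Lambda$. Differentiating \eqref{eq:kappa} twice now gives (ii). Finally, $t=\sigma/L\lesssim\Lambda$, and the generator's arc is H\"older continuous with exponent $e$ as a function of $\sigma$. Taking the smallest $e$ over all ends gives (iii).
\end{proof}

\subsection{Reduction to Piecewise Polynomials}\label{subsec:reduction}

Let $0<\omega\le1/10$, and choose $r\in\N$ with $\omega(r+1)\ge2P+12$. Let $G\in\Sigma_M$, where $M\le h^{-2}$. Cover the sets $E_k$ by a square grid of mesh $h^\omega$, and replace each $\phi_k$ on each grid square by its Taylor polynomial of degree $r$. Since the atoms are normalized, the resulting function $\widetilde G$ satisfies
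\begin{equation}\label{eq:Gtilde}
\|G-\widetilde G\|_{L^2}\lesssim M^{P+1}h^{\omega(r+1)}\le h^{10}.
\end{equation}

Suppose that $u''\ge1/2$. Let $Z$ be the set of $x\in I_0$ for which the vertical segment $|y-u(x)|\le h^3$ meets one of the $O(Mh^{-\omega})$ pulled-back grid lines. By convexity,
\begin{equation}\label{eq:Z}
|Z|\lesssim Mh^{3/2-\omega}.
\end{equation}
Let $\cQ$ be the list of the $O(M)$ edge curves of $G$, with repetitions. For almost every $x\in I_0\setminus Z$,
\begin{equation}\label{eq:jumps}
\widetilde G(x,y)=\Phi_x(y)+\sum_{q\in\cQ}\Phi_{q,x}(y)\,\chi_{\{y>q(x)\}},\qquad|y-u(x)|\le h^3,
\end{equation}
where $\Phi_x$ and the \emph{jumps} $\Phi_{q,x}$ are polynomials of degree at most $r$. The jump $\Phi_{q,x}$ is obtained from a signed sum of the $\phi_k$, which does not change along $q$, by Taylor expansion on the grid square in use at $x$.

For piecewise polynomial generators, we take $\widetilde G=G$ and $Z=\emptyset$, and let $r\ge1$ bound their degrees. No coefficient bound is then needed.

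\begin{proof}[Proof of Theorem~\ref{thm:saturation}]
Fix $f_1\in C_c^\infty(\Omega)$ with $\|f_1\|_{C^\beta}\le1$ which equals a positive constant on $[1/5,4/5]^2$. Write $F_u=f_1\chi_{\{y<u(x)\}}$ and take $F=F_{u_0}$, $h=1/M$, and $\delta=cM^{-5}$.

By Lemma~\ref{lem:long}(i), at every point of $I_0$ in the domain of $q$, one of the first five derivatives of $q-u_0$ has modulus at least $c_1$. Thus \eqref{eq:vdc} gives $|\{x\in I_0:|q-u_0|\le\delta\}|\lesssim\delta^{1/5}$. For small $c$, it follows from \eqref{eq:Z} and \eqref{eq:jumps} that $\widetilde G(x,\cdot)$ is a single polynomial on $|y-u_0(x)|\le\delta$ for at least half of the points $x\in I_0$. On that segment, $F(x,\cdot)$ is a step function. Hence $\|F-\widetilde G\|^2\gtrsim\delta$, and \eqref{eq:Gtilde} completes the proof.
\end{proof}

\section{A Random Edge}\label{sec:random}

From now on, $4<\beta\le5$. We perturb $u_0$ so that no edge curve follows it for much longer than its smoothness forces. We also need a statement of this kind for the operators
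\[
\mathcal L_t\varphi(x)=\varphi'''(x)-\frac{6\varphi''(x)}{x-t}+\frac{12\varphi'(x)}{(x-t)^2}.
\]
They satisfy
\begin{equation}\label{eq:kernel}
\mathcal L_t\big[(\cdot-t)^m\big](x)=m(m-4)(m-5)(x-t)^{m-3}.
\end{equation}
So if two quintics agree to third order at $t$, their images under $\mathcal L_t$ agree everywhere.

\begin{proposition}\label{prop:random}
There is $u\in C^\beta$ with $\|u-u_0\|_{C^\beta}\le c_1/2$ such that the following statements hold for every $\varepsilon>0$, uniformly over all edge curves $q$.
\begin{itemize}
\item[(i)] For $0<\ell\le1$, the set $\{x\in I_0:|q-u|\le\ell^\beta\}$ is covered by $O(\ell^{-\varepsilon})$ intervals of length $\ell$.
\item[(ii)] For every sufficiently small dyadic $\ell$, and all $t\in I_0$ outside a set of measure $\ell^4$,
\[
\big|\{x\in I_0:|x-t|\ge\ell,\ |\mathcal L_t(q-u)(x)|\le\ell^{\beta-3}\}\big|\lesssim\ell^{1-\varepsilon}.
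\]
\end{itemize}
\end{proposition}

\begin{proof}
Take $\psi\in C_c^\infty((-1,2))$ equal to $1$ near $[0,1]$, and independent random variables $\xi_{ijm}$ uniformly distributed on $[-1,1]$. Put $u=u_0+v$, where
\[
v(x)=c\sum_{i\ge1}i^{-2}2^{-\beta i}\sum_{j\in\Z}\sum_{m=0}^3\xi_{ijm}(2^ix-j)^m\psi(2^ix-j).
\]
For small $c$, we always have $\|v\|_{C^\beta}\le c_1/2$.

\emph{Step 1: Approximate equalities on a grid.} Let $\mathcal L$ be the identity, with $k=0$, or $\mathcal L_t$, with $k=3$. In the second case, consider only points with $|x-t|\ge\ell$. Put $\tau=\ell^{\beta-k}$.

Given $x$ and $i$, let $j=\lfloor2^ix\rfloor$. The polynomial $(2^i(\cdot-x))^k$ is a combination of the monomials $(2^i\cdot-j)^m$ with bounded coefficients, and its image under $\mathcal L$ has the value $k!\,2^{ik}$ at $x$. Hence one of the variables $\xi_{ijm}$ enters $\mathcal Lv(x)$ with a coefficient of modulus $\gtrsim i^{-2}2^{-i(\beta-k)}$. This variable does not affect $v$ to the left of $x-2^{1-i}$.

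Fix a grid in $I_0$ of spacing $d=C_1\ell\log^2(1/\ell)$, and prescribe a number at each grid point. Call a grid point a \emph{hit} if $\mathcal Lv$ is within $2\tau$ of the prescribed number there. Consider grid points $x_1<\dots<x_N$, and let $d_a$ be the gap preceding $x_a$, with $d_1$ measured from the first grid point to the left of $I_0$. For each $a$, choose a variable as above with $2^{1-i}\le d_a<2^{2-i}$. It does not affect the earlier points. Conditioning on all other variables and integrating from the last point to the first gives
\[
\mathbb P(x_1,\dots,x_N\text{ are hits})\le\prod_{a=1}^NC\log^2(1/\ell)\,(\ell/d_a)^{\beta-k}.
\]
Since $\beta-k>1$, the sum of each factor over $d_a\in d\N$ is at most $1/2$ when $C_1$ is large. The probability of at least $N$ hits is therefore at most $2^{-N}$.

\emph{Step 2: Uniformity over edge curves.} Since $|\mathcal Lv|\lesssim\ell^{-2}$, only values of $\mathcal L(q-u_0)$ in $[-\ell^{-3},\ell^{-3}]$ matter. Round these values down to multiples of $\tau$. Apply (b) to the subgraphs of $\mathcal L(q-u_0)$, with $t$ as an additional parameter. It shows that all edge curves together produce at most $\ell^{-C}$ rounded patterns on the grid. With probability at least $1-\ell^{10}$, every $q$ thus satisfies $|\mathcal L(q-u)|\le\tau$ at only $O(\log(1/\ell))$ grid points.

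Now vary the shift of the grid and the parameter $t$. By Fubini's theorem and Markov's inequality, the following holds with probability at least $1-O(\ell^5)$. For the identity, and for $\mathcal L_t$ with $t$ outside a set of measure $\ell^4$, the conclusion fails for at most a fraction $\ell$ of the shifts. Integrating over the shifts yields
\begin{equation}\label{eq:sublevel}
|\{x\in I_0:|\mathcal L(q-u)(x)|\le\ell^{\beta-k}\}|\lesssim\ell\log^3(1/\ell)\qquad\text{for all }q.
\end{equation}
By the Borel--Cantelli lemma, almost every $u$ has this property for all small dyadic $\ell$. This proves (ii).

\emph{Step 3: From measure to covering.} Fix a large power of two $B$. Let $N(\ell)$ be the number of $B$-adic intervals of length $\ell$ that meet $\{x\in I_0:|q-u|\le\ell^\beta\}$. The parent of an interval counted by $N(\ell/B)$ is counted by $N(\ell)$.

For such a parent, let $T$ be a Taylor polynomial of $u$ of degree $4$ on it. The sublevel set is contained in $\{|q-T|\le C\ell^\beta\}$, which has at most $C_0$ components by (a). If more than $2C_0$ children meet the latter set, then one child lies inside it, and $|q-u|\lesssim\ell^\beta$ on that child. By \eqref{eq:sublevel}, this happens for $O(B\log^3(1/\ell))$ parents. Hence
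\[
N(\ell/B)\le2C_0N(\ell)+CB^2\log^3(1/\ell).
\]
As $C_0$ does not depend on $B$, choosing $B$ large proves (i).
\end{proof}

\section{No Affine System with Piecewise Smooth Generators is Optimal for $\beta>4$}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $4<\beta\le5$. There are $F\in\cE^\beta$ and $\gamma<\beta/2$ such that
\[
\inf_{G\in\Sigma_M}\|F-G\|_{L^2(\Omega)}\gtrsim M^{-\gamma}\qquad\text{for all large }M.
\]
\end{theorem}

We first describe the idea. At the optimal rate, a typical short piece of the edge of $F$ must be produced by a small cluster of edge curves. By Lemma~\ref{lem:long}, the cluster continues beyond that piece and leaves the edge of $F$. Its tail must be cancelled by other curves. We show that the total overlap available is much smaller than the total length of the tails.

\begin{proof}
Let $u$ be as in Proposition~\ref{prop:random}, and let $F=F_u$. Use Section~\ref{subsec:reduction} with $\omega=\min\{1/10,e(\beta-4)/2\}$. Put
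\[
K=300(r+1)+\frac{12}{\beta-4},\qquad\varepsilon=\frac{\beta-4}{20K},\qquad h=M^{-1/(1+\varepsilon)},
\]
and
\[
n=h^{-\varepsilon},\quad\delta=h^\beta,\quad H=n^Kh,\quad\ell_0=n^{-7}h,\quad\eta=n^{-150}\delta,\quad\Lambda=\delta\ell_0^{-5}.
\]
Then $M=n/h$ and $\Lambda\ge1$. As $h\to0$, these choices give
\begin{equation}\label{eq:parameters}
\Lambda H\le h^{(\beta-4)/2},\qquad\Lambda^2H^6=o(\eta),\qquad H^\beta+\Lambda H^5=o(h^4),\qquad\delta(n^3H/h)^4\le H^\beta.
\end{equation}

It suffices to prove $\|F-G\|^2\gtrsim\delta$, which gives the theorem with $\gamma=\beta/(2+2\varepsilon)$. Suppose instead that $\|F-G\|^2=o(\delta)$ along a sequence $h\to0$. By \eqref{eq:Gtilde}, the same holds for $\widetilde G$.

\emph{Step 1: Typical base points.} For $x_0\in[1/4,1/2]$, let
\[
\cN(x_0)=\{q\in\cQ:|q(x_0)-u(x_0)|\le\delta\}.
\]
Proposition~\ref{prop:random}(i) gives
\begin{equation}\label{eq:own}
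|\{x_0:q\in\cN(x_0)\}|\lesssim nh\qquad\text{for every }q.
\end{equation}
Hence $\#\cN(x_0)\le n^3$ outside a set of measure $o(1)$.

The set in \eqref{eq:own} is covered by $O(n)$ intervals of length $h$. On each of them, let $T$ be a Taylor polynomial of $u$ of degree $4$. By \eqref{eq:vdc}, the points where $|q-u|\le\delta$ and $|(q-T)^{(j)}|\ge\delta(n^3/h)^j$ for some $1\le j\le5$ have measure $O(h/n^3)$. The total over all intervals and all $q$ is $O(1/n)$.

Thus all base points outside a set of measure $o(1)$ are \emph{good} in the following sense. The representation \eqref{eq:jumps} holds at $x_0$, we have $\#\cN(x_0)\le n^3$, the squared error on the line $x=x_0$ is uniformly $o(\delta)$, and every $p\in\cN(x_0)$ satisfies
\begin{equation}\label{eq:jets}
|(p-u)^{(j)}(x_0)|\lesssim\delta(n^3/h)^j\quad(0\le j\le4),\qquad|p^{(5)}(x_0)|\le\Lambda.
\end{equation}

Fix a good $x_0$ and $p\in\cN(x_0)$. Lemma~\ref{lem:long} and \eqref{eq:parameters} show that $p$ is defined on $[x_0,x_0+H]$, with $|p^{(6)}|\lesssim\Lambda^2$. In particular, $p$ is within $o(\eta)$ of a quintic there. Define
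\[
J(x_0)=[x_0+H/2,x_0+H],\qquad\sigma_p=H^\beta+|p^{(5)}(x_0)|H^5,
\]
and, for any $q\in\cQ$,
\[
D_q(x)=H^\beta+H^4|(q-u)^{(4)}(x)|.
\]
Taylor's formula, \eqref{eq:jets}, and \eqref{eq:parameters} give
\begin{equation}\label{eq:size}
|(p-u)^{(j)}|\lesssim\sigma_pH^{-j}=o(1)\ \text{ on }[x_0,x_0+H]\quad(0\le j\le4),\qquad D_p\asymp\sigma_p\ \text{ on }J(x_0).
\end{equation}
For the second assertion, note that $(p-u)^{(4)}(x)=p^{(5)}(x_0)(x-x_0)+O(H^{\beta-4})$.

\emph{Step 2: A cluster with a substantial jump.} Link two members of $\cN(x_0)$ if their uniform distance on $[x_0,x_0+H]$ is at most $\delta/n^4$. The connected components are called clusters. Their diameters sum to at most $\delta/n$.

We claim that some cluster $\cS=\cS(x_0)$ has a member within $\delta/2$ of $u$ at $x_0$ and satisfies
\begin{equation}\label{eq:charge}
\sup_{|y-u(x_0)|\le\delta/2}\Big|\sum_{p\in\cS}\Phi_{p,x_0}(y)\Big|\ge n^{-4}.
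\end{equation}
Otherwise, by \eqref{eq:jumps}, $\widetilde G(x_0,\cdot)$ would be within $1/n$ of one polynomial of degree at most $r$ on this segment, outside a set of length $\delta/n$. After rescaling the segment, such polynomials would converge in measure to a nonconstant step function. This is impossible, because \eqref{eq:remez} makes them uniformly bounded, so that a subsequence converges to a polynomial.

All members of $\cS$ are within $\delta/2+\delta/n$ of $u$ at $x_0$. Therefore, if $q\in\cQ\setminus\cS$ is defined on $[x_0,x_0+H]$, then
\begin{equation}\label{eq:separated}
\sup_{[x_0,x_0+H]}|q-p|>\delta/n^4\qquad\text{for all }p\in\cS.
\end{equation}

Next we show that the jump persists along the tail. Let $p\in\cS$. Since $p''\asymp1$, the region
\[
\{(x,y):x_0\le x\le x_0+H,\ |y-u(x)|\le h^3\}
\]
lies in a bounded dilate of the triangle with vertices on the graph of $p$ above $x_0$, $x_0+H/2$, and $x_0+H$. By Lemma~\ref{lem:long}(iii), its image in the coordinates of the generator has diameter $O(h^\omega)$, and the atom has $|\det A|\lesssim h^{-3}$. Our choice of $r$ therefore allows us to use, throughout this region, the Taylor polynomials in use at $x_0$. Each jump changes by $O(h^{10})$.

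It follows that $\sum_{p\in\cS}\Phi_{p,x}(y)=\Psi(x,y)+O(n^3h^{10})$ in this region, for one polynomial $\Psi$ of degree at most $r$. Let $\pi$ be a quintic within $\eta$ of a member of $\cS$. By \eqref{eq:charge}, for some $|\zeta|\le2$, the polynomial $x\mapsto\Psi(x,\pi(x)+\zeta\delta)$ has modulus $\gtrsim n^{-4}$ at $x_0$. Its degree is at most $5r$. By \eqref{eq:remez}, for at least half of the points $x\in J(x_0)$ there is thus a $y_x$, within $3\delta$ of every $p(x)$ with $p\in\cS$, such that
\begin{equation}\label{eq:tailcharge}
\Big|\sum_{p\in\cS}\Phi_{p,x}(y_x)\Big|\gtrsim n^{-4}.
\end{equation}

\emph{Step 3: Most tails are isolated.} For a good $x_0$, $p\in\cS(x_0)$, and $q\in\cQ\setminus\cS(x_0)$, put
\[
O_\tau(x_0,p,q)=\{x\in J(x_0):|q(x)-p(x)|\le\tau\}.
\]
Take this set to be empty if $q\in\cS(x_0)$. We prove that, for each fixed $q$,
\begin{equation}\label{eq:overlap}
\int_{\text{good }x_0}\ \sum_{p\in\cS(x_0)}|O_\eta(x_0,p,q)|\,dx_0\lesssim Hh/n^2.
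\end{equation}
Group the pairs $(x_0,p)$ by the dyadic size $\sigma$ of $\sigma_p$. There are $O(\log(1/h))$ groups. Call a pair \emph{critical} if $D_q\ge D_p/2$ at some point of $O_\eta$.

\emph{Noncritical pairs.} On $O_\eta$, we have $H^4|(q-p)^{(4)}|\ge D_p-D_q\gtrsim\sigma$. Hence \eqref{eq:vdc} gives $|O_\eta|\lesssim H(\eta/\sigma)^{1/4}$. If $O_\eta\ne\emptyset$, then $J(x_0)$ meets $\{|q-u|\le C\sigma\}$. By Proposition~\ref{prop:random}(i), such $x_0$ have measure $O(n\sigma^{1/\beta})$. Since $\beta>4$ and $\sigma\ge\delta$, the contribution to \eqref{eq:overlap} is
\[
\lesssim n^4H\eta^{1/4}\sum_\sigma\sigma^{1/\beta-1/4}\lesssim n^4Hh\,(\eta/\delta)^{1/4}\le Hh/n^2.
\]

\emph{Location of critical pairs.} For a critical pair, $J(x_0)$ meets
\[
E_\sigma=\{x\in I_0:|q-u|\le C\sigma,\ D_q\ge c\sigma\}.
\]
We claim that $E_\sigma$ is covered by $O(n)$ intervals of length $H$. Proposition~\ref{prop:random}(i) covers it by $O(n)$ intervals of length $\asymp\sigma^{1/\beta}$, which proves the claim if $\sigma\lesssim H^\beta$. If $\sigma/H^\beta$ is large, take a Taylor polynomial $T$ of $u$ of degree $4$ on each of these intervals. There
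\[
|u-T|\lesssim\sigma,\qquad H^4|(u-T)^{(4)}|\lesssim\sigma(H^\beta/\sigma)^{4/\beta}.
\]
So on $E_\sigma$ we have $|q-T|\lesssim\sigma$ and $|(q-T)^{(4)}|\gtrsim\sigma/H^4$, and \eqref{eq:vdc} proves the claim. Summing over $\sigma$, we obtain a set $U_q$ of measure $O(n^2H)$ that contains $[x_0,x_0+H]$ for every critical pair.

\emph{Reduction to contacts.} Call $x\in J(x_0)$ a \emph{contact} if
\[
|(q-p)^{(j)}(x)|\le\delta\ell_0^{-j}\qquad(0\le j\le5).
\]
Let $\mathcal C(x_0,p,q)$ be the set of contacts. By \eqref{eq:vdc}, $|O_\delta\setminus\mathcal C|\lesssim\ell_0$.

Suppose that a contact exists. By \eqref{eq:size}, Lemma~\ref{lem:long} applies to $q$ there, and $|q^{(5)}(x)|\lesssim\Lambda$. Thus $q$ is defined on $[x_0,x_0+H]$, and $|(q-p)^{(6)}|\lesssim\Lambda^2$ on this interval. In particular, $q-p$ is within $\eta$ of a quintic $R$. By \eqref{eq:separated} and \eqref{eq:remez}, $\sup_{J(x_0)}|R|>c\delta/n^4$.

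Each component of $\{x\in J(x_0):|R|\le c\delta/n^4\}$ lies in $O_\delta$, and $|R|$ attains the value $c\delta/n^4$ on it. Applying \eqref{eq:remez} on these components gives $|O_\eta|\lesssim(n^4\eta/\delta)^{1/5}|O_\delta|$. Whether or not a contact exists, we conclude that
\begin{equation}\label{eq:contacts}
|O_\eta(x_0,p,q)|\lesssim\ell_0+n^{-29}|\mathcal C(x_0,p,q)|.
\end{equation}

\emph{Counting contacts.} Let $x$ be a contact. Expand $q-p$ about $x$ to degree $5$ and use \eqref{eq:kernel}. Since $|x-x_0|\asymp H$, we get
\[
|\mathcal L_x(q-p)(x_0)|\lesssim\delta\ell_0^{-3}+\Lambda^2H^3\lesssim\delta\ell_0^{-3}.
\]
By \eqref{eq:jets}, the same bound holds for $\mathcal L_x(p-u)(x_0)$. Hence
\[
|\mathcal L_x(q-u)(x_0)|\lesssim n^{21}h^{\beta-3}.
\]
This condition no longer involves $p$. Apply Proposition~\ref{prop:random}(ii) with $t=x$ and $\ell\asymp n^{21}h$. For all $x$ outside a set of measure $O(h^2)$, the base points satisfying the condition have measure $O(n^{22}h)$. Integrating over $x\in U_q$ gives
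\[
\int\sum_{p:\ (x_0,p)\text{ critical}}|\mathcal C(x_0,p,q)|\,dx_0\lesssim n^3\big(n^2H\cdot n^{22}h+h^2H\big)\lesssim n^{27}Hh.
\]
By \eqref{eq:contacts}, the critical pairs contribute $O(n^5H\ell_0+n^{-2}Hh)=O(Hh/n^2)$. This proves \eqref{eq:overlap}.

\emph{Step 4: The error along the tails.} Call $(x_0,x)$ \emph{exposed} if $x_0$ is good, $x\in J(x_0)$, both \eqref{eq:jumps} and \eqref{eq:tailcharge} hold at $x$, and every $p\in\cS(x_0)$ satisfies
\[
|p(x)-u(x)|>\delta,\qquad|p(x)-q(x)|>\eta\quad\text{for all }q\in\cQ\setminus\cS(x_0)\text{ defined at }x.
\]
The pairs satisfying \eqref{eq:tailcharge} have measure $\gtrsim H$. By \eqref{eq:Z}, those with $x\in Z$ have measure $o(H)$. By Proposition~\ref{prop:random}(i), the first inequality fails on a set of measure $O(n^4h)=o(H)$. Summing \eqref{eq:overlap} over the $O(n/h)$ curves shows that the second fails on a set of measure $O(H/n)$. The exposed pairs therefore have measure $\gtrsim H$.

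For an exposed pair, let $Y(x_0,x)$ be the $\eta/2$-neighborhood of $\{p(x):p\in\cS(x_0)\}$, and put
\[
E(x_0,x)=\int_{Y(x_0,x)}|F(x,y)-\widetilde G(x,y)|^2\,dy.
\]
On each component of $Y(x_0,x)$, the function $F(x,\cdot)$ is constant, and only members of $\cS(x_0)$ cause jumps. On the two end intervals of length $\eta/2$ of this component, $\widetilde G-F$ is given by polynomials. Their difference is the sum of the jumps in the component. By \eqref{eq:remez}, each of the two polynomials has modulus $\lesssim(\delta/\eta)^r(E/\eta)^{1/2}$ at $y_x$. There are at most $n^3$ components, so \eqref{eq:tailcharge} yields
\[
E(x_0,x)\gtrsim n^{-14}(\eta/\delta)^{2r}\eta=n^{-164-300r}\delta.
\]

It remains to bound how often a point $(x,y)$ is counted. Suppose it is counted at all, and fix $q\in\cQ$ with $|q(x)-y|\le\eta/2$. Whenever $(x_0,x)$ is exposed and $y\in Y(x_0,x)$, isolation forces $q\in\cS(x_0)\subset\cN(x_0)$. By \eqref{eq:own}, such $x_0$ have measure $O(nh)$. Integrating over the exposed pairs gives
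\[
\|F-\widetilde G\|^2\gtrsim\frac{H}{nh}\,n^{-164-300r}\delta=n^{K-165-300r}\delta\ge\delta.
\]
This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:upper} for $\beta\le4$, Theorem~\ref{thm:lower} for $4<\beta\le5$, and Theorem~\ref{thm:saturation} for $\beta>5$.
\end{proof}

\section{Consequences for Neural Networks}\label{sec:networks}

The transference theorem for affine systems in \cite[Section 5]{BGKP} assumes that networks of fixed size approximate the generator arbitrarily well. For the ReLU, its powers, and other spline activation functions, this assumption implies ours.

\begin{proposition}\label{prop:networks}
Let the activation function $\rho$ be piecewise polynomial with finitely many pieces. Suppose that a compactly supported $g\in L^2(\R^2)$ is the limit in $L^2_{\mathrm{loc}}$ of networks with bounded numbers of layers and nonzero edge weights. Then $g$ agrees almost everywhere with a piecewise polynomial generator.
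\end{proposition}

\begin{proof}
Only boundedly many neurons affect the output of each network. Assigning a piece of $\rho$ to each of them turns every preactivation into a polynomial of bounded degree. Multiply all nonconstant differences between these polynomials and the breakpoints of $\rho$, over all assignments. For the $m$-th network, this gives a nonzero polynomial $R_m$ of bounded degree. The network is a polynomial of bounded degree on every component of $\{R_m\ne0\}$.

Normalize the coefficients and pass to a subsequence with $R_m\to R\ne0$. On any closed disk in $\{R\ne0\}$, the networks are eventually polynomials of bounded degree, and so is their limit. Thus $g$ is a polynomial on each of the finitely many semialgebraic components of $\{R\ne0\}$. It vanishes on the unbounded ones because its support is compact.
\end{proof}

Conversely, let $\rho(t)=\max\{0,t\}^2$, which is strongly sigmoidal in the sense of \cite{BGKP}. The identity $t^2=\rho(t)+\rho(-t)$ provides exact products. The function
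\[
\tfrac12\big(\rho(t/\varepsilon+2)-2\rho(t/\varepsilon+1)+\rho(t/\varepsilon)\big)
\]
takes values in $[0,1]$ and agrees with the unit step outside $[-2\varepsilon,0]$. Hence networks of fixed size, with weights polynomial in the inverse error, approximate all generators of $\cD_\Pi$. The transference principle then converts Theorem~\ref{thm:upper} into optimal network approximation for every $\beta\le4$. By Proposition~\ref{prop:networks} and Theorem~\ref{thm:main}, no affine system extends this argument to any larger $\beta$.

Networks themselves have no such threshold. The functions $F_u$ in our lower bounds are products of a smooth function and the characteristic function of the region below a $C^\beta$-graph. By \cite{PV}, ReLU networks of bounded depth with $M$ nonzero quantized weights approximate them with error $O(M^{-\beta/2})$. On these functions, networks therefore have a strictly higher rate than the given affine system for every $\beta>4$, and the ratio of the rates is at least $\beta/5$.

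\end{document}
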